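\documentclass[aip,graphicx]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pr}{\operatorname{pr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Convergence of Compressible Generalized Hybrid Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fang, Sanz-Serna, and Skeel showed that hybrid Monte Carlo leaves its target
invariant if the integrator is reversible in a weak sense, whether or not it
preserves volume. We strengthen this to necessary and sufficient conditions,
both for invariance and for convergence in total variation. Suppose that the
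maps are smooth, the target density is positive and continuous, and some subset
of the variables is refreshed with a positive transition density. Then the
chain converges from almost every point exactly when a balance identity holds,
no nonconstant function of the other variables is conserved up to a phase, and
a rank condition holds at one point. For analytic dynamics, convergence with
the exact flow implies convergence with every consistent, reversible, globally
defined analytic integrator, provided the step size is randomized over some
interval. The Metropolis-adjusted Nos\'e-Hoover thermostat needs no such
randomization. If the momenta and the thermostat variable are refreshed, it
converges for every smooth potential and every step size. If only the scalar
thermostat variable is refreshed, it converges for every step size under an
explicit determinant condition, which every confining analytic potential
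satisfies for almost every mass matrix. No rates of convergence are obtained.
\end{abstract}

\maketitle

\section{Summary}

A Markov chain Monte Carlo (MCMC) method for a density
\[\rho_{\mathrm{x}}(x)\propto\exp(-V(x)),\qquad x\in\RR^N,\]
is useful only if the distribution of its samples approaches that density.
Stationarity says that a chain started in the right distribution stays there.
It does not say what happens to a chain started anywhere else.

Hybrid Monte Carlo (HMC)~\cite{DKPR87} and its generalization with partial
refresh~\cite{Horo91} obtain proposals by integrating ordinary differential
equations in a larger phase space. Fang, Sanz-Serna, and Skeel~\cite{FaSS14}
proved stationarity for any proposal map that is reversed by a
probability-preserving bijection. Volume need not be preserved, and the
bijection need not be an involution. Their examples are variable-metric
dynamics, isokinetic dynamics, and the Metropolis-adjusted Nos\'e-Hoover
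thermostat of Leimkuhler and Reich.\cite{LeRe09} They do not prove convergence.
The question is hardest for the third example, in which a single scalar
receives noise and the other $2N$ variables receive none.

This article strengthens their theorem, for the same algorithm, in three
stages.
\begin{enumerate}
\item Theorem~\ref{th:main} replaces their hypotheses by one scalar identity,
which is necessary as well as sufficient for stationarity. It then gives
necessary and sufficient conditions for convergence, assuming that the refresh
has a positive density on the variables that it changes. One criterion covers
their setting when the reversal changes only refreshed variables. The other
covers smooth maps and positive continuous densities, with no reversibility
assumption.
\item Theorem~\ref{th:flow} gives conditions on the differential equation alone
that ensure convergence when the step size is random. For globally defined
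analytic integrators the step may be drawn from any interval, however short and
however far from zero.
\item Theorem~\ref{th:nh} treats the Nos\'e-Hoover scheme with a fixed step.
With the momenta also refreshed, it converges for every smooth $V$. With only
the thermostat variable refreshed, it converges if a certain determinant formed
from $V$ is nonzero almost everywhere. For analytic $V$ there is a necessary
and sufficient condition. None of these conditions involves the step size, the
number of steps, or the thermal mass.
\end{enumerate}

\subsection{Discussion}

The stationarity theorem has since been recast on general measure spaces in
terms of involutions,\cite{NWEV20,AnLL20,GHKM20} and Cornish and
Wang~\cite{CoWa26} characterize modified detailed balance in that setting. Our
criterion for stationarity is elementary. Its special case with no reversal is
written down by Neklyudov and Welling.\cite{NeWe20} The substance of this
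article is convergence.

The convergence theorems for discretized HMC known to
us~\cite{CaLS07,DuMS20,TKAD20} refresh all the momenta and restrict the
potential, the step, or the proposal map. Some restriction is unavoidable for
the leapfrog integrator: for $V=x^2/2$, two steps of size $\sqrt2$ send $x$ to
$-x$ whatever the momentum. Ref.~\cite{FaSS14} leaves open how much can be
gained from compressibility. Theorem~\ref{th:nh} exhibits one gain, an explicit
method without resonant step sizes, and its proof rests on the strong
contraction of the integrator at large friction.

For noise in the thermostat variable alone, the closest result known to us is
that of Leimkuhler, Noorizadeh, and Theil.\cite{LeNT09} They prove ergodicity
of the corresponding diffusion for harmonic potentials under a nonresonance
assumption. We treat anharmonic potentials, both for the discrete chain and, in
Section~\ref{sec:diff}, for the diffusion.

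Several tools are borrowed. The link between the rank of a control map and the
behavior of a Markov chain is from Meyn and Caines.\cite{MeCa91} The maximal
rank argument and the use of recurrence adapt ideas from discrete-time control
theory.\cite{JaSo90,AlSo93} Enlarging a family of vector fields by limits of
large controls is the saturation method of Jurdjevic and Kupka.\cite{JuKu85}
Our determinant condition is an observability rank condition~\cite{HeKr77} for
steepest descent with output $V$. Randomizing the duration to avoid resonances
goes back to Mackenzie.\cite{Mack89}

All results here are qualitative and assume exact arithmetic. They do not
exclude very slow convergence, which is to be expected for large steps.

\subsection{Outline of paper}

Section~\ref{sec:mcmc} fixes notation and states the known theorem.
Section~\ref{sec:gen} contains the general criteria, and Section~\ref{sec:ex}
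applies them to the three examples. Section~\ref{sec:diff} treats the
diffusion. The longer proofs are in the appendices.

\section{MCMC Methods}\label{sec:mcmc}

\subsection{Compressible generalized Monte Carlo}

Phase space is $Z=W\times Y$, with points $z=(w,y)$. The variables $y$ are
refreshed, and the variables $w$, which include the positions, are not. The set
$W$ is open in $\RR^n$. The set $Y$ is a product of spheres and open subsets of
Euclidean spaces, with its usual volume. We write $TY$ for its tangent space at
the point in question, and $\pr$ for the $w$-component of a point or vector.
Functions of $w$ are also regarded as functions of $z$. Boldface denotes random
variables, $\calJ$ denotes a Jacobian determinant, and ``smooth'' means
$C^\infty$.

Let $\rho$ be a probability density on $Z$. Let $\Psi:\Omega\to\Omega'$ be a
$C^1$ diffeomorphism between open subsets of $Z$, and let $R$ be a $C^1$
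diffeomorphism of $Z$. Put
\[\rho_+=\rho\circ\Psi\,|\calJ\Psi|\ \text{ on }\Omega,\qquad
  \rho_-=\rho\circ\Psi^{-1}\,|\calJ(\Psi^{-1})|\ \text{ on }\Omega',\]
and set both to zero elsewhere. The acceptance probability is
$\theta=\min\{1,\rho_+/\rho\}$.

\medskip\noindent{\bf Algorithm.} Given $\bfz^k=(\bfw^k,\bfy^k)$:
\begin{enumerate}
\item[(1)] Draw $\bfy'$ from a density $q(y'|\bfw^k,\bfy^k)$ and set
$\bfz^{k+1/2}=(\bfw^k,\bfy')$.
\item[(2a)] With probability $\theta(\bfz^{k+1/2})$, set
$\bfz^{k+1}=\Psi(\bfz^{k+1/2})$.
\item[(2b)] Otherwise, set $\bfz^{k+1}=R(\bfz^{k+1/2})$.
\end{enumerate}
We assume throughout that substep~(1) preserves $\rho$, and that
$q(y'|w,y)>0$ exactly where $\rho(w,y')>0$. This covers a full refresh of $y$
and the partial Gaussian refresh of Horowitz.\cite{Horo91}

The theorem of Ref.~\cite{FaSS14} states that $\rho$ is stationary if
\begin{equation}\label{eq:rev}
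R\circ\Psi\text{ is a bijection of }\Omega,\qquad
\Psi\circ R\circ\Psi=R\text{ on }\Omega,\qquad
\rho\circ R\,|\calJ R|=\rho.
\end{equation}
We call $\Psi$ {\em reversible} in this case.

\subsection{Notions of convergence}

The chain {\em converges from densities} if the law of $\bfz^k$ tends to $\rho$
in total variation whenever the law of $\bfz^0$ has a density with respect to
$\rho$. It {\em converges} if the same is true for $\rho$-almost every fixed
starting point. The second property implies the first.

By the {\em smooth case} we mean that $\rho$ is positive and continuous, $\Psi$
and $R$ are smooth, and the boundary of $\Omega$ in $Z$ has measure zero. In
this case there are two {\em moves}: the map $\Psi$ with domain $\Omega$, and
the map $R$ with the open domain
\[\{z\in\Omega:\theta(z)<1\}\cup(Z\setminus\overline\Omega).\]
Each move has positive probability at every point of its domain. Off the
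boundary of $\Omega$, no other transition occurs in substep~(2).

\section{General Theory}\label{sec:gen}

\subsection{General Metropolis methods}

Three conditions enter. For the third, which is used only in the smooth case,
define subspaces $E_j(w)\subset\RR^n$ as follows. Let $E_0(w)=\{0\}$, and let
$E_{j+1}(w)$ be the span of the spaces
\begin{equation}\label{eq:E}
\pr\,(\partial_z\Gamma(z))^{-1}\bigl(E_j(\pr\Gamma(z))\times TY\bigr),
\end{equation}
over both moves $\Gamma$ and all $y$ such that $z=(w,y)$ is in the domain of
$\Gamma$. These subspaces increase with $j$, and $E(w)$ denotes their union. It
collects the directions obtained by pulling back later refreshes. A
{\em section} of $E$ is a smooth vector field $X$ on an open subset of $W$ with
$X(w)\in E(w)$ at each point. Induction on $j$, with $y$ held fixed in
(\ref{eq:E}), shows that every vector of $E(w)$ extends to a section near $w$.

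\begin{enumerate}
\item[(C1)] {\em Balance.} Almost everywhere,
\[\max\{\rho-\rho_-,0\}\circ R\;|\calJ R|=\max\{\rho-\rho_+,0\}.\]
\item[(C2)] {\em No conserved quantity.} Let $g(w)$ be bounded, measurable, and
complex valued, and let $\lambda$ be a constant with $|\lambda|=1$. If,
$\rho$-almost everywhere,
\begin{equation}\label{eq:eig}
g\circ\Psi=\lambda g\ \text{ where }\theta>0,\qquad
g\circ R=\lambda g\ \text{ where }\theta<1,
\end{equation}
then $g$ is constant $\rho$-almost everywhere.
\item[(C3)] {\em Rank.} At some point of $W$, the sections of $E$ and their
iterated Lie brackets span $\RR^n$.
\end{enumerate}

\begin{theorem}\label{th:main}
For the algorithm of Section~\ref{sec:mcmc} the following hold.
\begin{enumerate}
\item[(a)] The density $\rho$ is stationary if and only if (C1) holds.
Reversibility implies (C1).
\item[(b)] Suppose that $\Psi$ is reversible and $R$ leaves $w$ unchanged. Then
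the chain converges from densities if and only if (C2) holds.
\item[(c)] In the smooth case, with no reversibility assumed, the chain
converges if and only if (C1), (C2), and (C3) hold.
\end{enumerate}
\end{theorem}

Part~(a) is proved in Appendix~\ref{app:stat}, and parts~(b) and~(c) in
Appendix~\ref{app:conv}.

{\it Notes.}
(i) The conditions do not mention $q$. Under the hypotheses of (b) or (c), a
partial refresh therefore gives convergence exactly when a full refresh of the
same variables does.
(ii) Condition (C1) is strictly weaker than reversibility.
Appendix~\ref{app:stat} gives an example in which $R$ neither reverses $\Psi$
nor preserves $\rho$.

\subsection{Free vector fields}

Conditions (C2) and (C3) can be checked together. Assume the smooth case. A
smooth vector field $X$ {\em annihilates} a bounded function $g$ if
$X\cdot\nabla g=0$ in the sense of distributions. Brackets of such fields also
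annihilate $g$, and if $X$ is complete, its flow preserves $g$ almost
everywhere. Call $X$ {\em free} if it is a section of $E$ and it annihilates
every bounded $g(w)$ that satisfies $g\circ\Psi=\lambda g$ almost everywhere on
$\Omega$ for some $|\lambda|=1$. This is a local property.

\begin{lemma}\label{le:free}
(a) Sums of free fields, their multiples by smooth functions, and their smooth
limits in the local $C^1$ topology are free.

(b) Let $X$ be free (possibly zero), let $\eta$ be a smooth field tangent to
$Y$, and fix $y$. Then the field
\[w\mapsto\pr\,(\partial_z\Psi(w,y))^{-1}\,(X,\eta)\circ\Psi(w,y)\]
is free on the open set where it is defined.

(c) Let $X_s(w)$ be jointly analytic in $w$ and parameters $s$. Then the set of
$s$ for which $X_s$ is free is the common zero set of a family of analytic
functions of $s$.
\end{lemma}

{\it Proof.} A field is free exactly when it is in the kernel of the linear
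functionals
\[X\mapsto\xi\T X(w),\qquad X\mapsto\int g\,\nabla\cdot(\varphi X)\,\rmd w,\]
for all $\xi\perp E(w)$, all test functions $\varphi$, and all $g$ as above.
This gives (a) and (c).

The field in (b) is a section of $E$ by~(\ref{eq:E}). Since $g$ does not depend
on $y$, it is annihilated by $(X,\eta)$. By a change of variables, the pullback
of $(X,\eta)$ under $\Psi$ annihilates $g\circ\Psi=\lambda g$. The
$Y$-component of the pullback annihilates $g$ too, and hence so does its
$w$-component. Testing against products $\varphi(w)\psi(y)$ and using
continuity in $y$ gives the claim for each fixed $y$. \hfill$\square$

\subsection{Flows}

Let $f$ be a smooth vector field on $Z$. Let $\Psi_\tau(z)$ be smooth on an
open subset of $Z\times\RR$ containing $Z\times\{0\}$, and {\em consistent}:
\[\Psi_0=\mathrm{id},\qquad\partial_\tau\Psi_\tau|_{\tau=0}=f.\]
Typically $\Psi_\tau$ consists of $\nu$ integrator steps of size $\tau/\nu$. At
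each step of the chain, draw $\tau$ afresh from a positive continuous density
on an open interval $I$. This fits Section~\ref{sec:mcmc} if $\tau$ is appended
to $y$ and is left unchanged by both moves. The set $\Omega$ is then the part
of the domain of $\Psi_\tau(z)$ on which $\tau\in I$.

Write $f_y(w)=\pr f(w,y)$, and consider two conditions on the differential
equation.
\begin{enumerate}
\item[(F1)] At some point of $W$, the fields $f_y$, $y\in Y$, and their
iterated brackets span $\RR^n$.
\item[(F2)] Every bounded $g(w)$ annihilated by all the $f_y$ is constant
almost everywhere.
\end{enumerate}

\begin{theorem}\label{th:flow}
Suppose that the randomized chain falls under the smooth case and satisfies
(C1), as it does if each $\Psi_\tau$ is reversible. Suppose also that either
\begin{enumerate}
\item[(i)] $I=(0,\tau_{\max})$, or
\item[(ii)] $I$ is arbitrary, $\Psi_\tau$ is a diffeomorphism of $Z$ for every
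real $\tau$, and $\Psi_\tau(z)$ is analytic in $(z,\tau)$.
\end{enumerate}
Then (F1) and (F2) imply that the chain converges. They are also necessary if
$\Psi_\tau$ is the exact flow of a complete analytic field $f$ that preserves
$\rho$.
\end{theorem}

For such an $f$, then, convergence with the exact flow implies convergence with
every reversible integrator of type~(ii). No stability or accuracy is required
at the step sizes actually used.

\subsubsection{Derivation of the criterion for flows}\label{sss:flow}

Apply Lemma~\ref{le:free}(b) with $X=0$ and $\eta=\partial_\tau$. For each $y$
and each $\tau\in I$, it shows that
\[X_\tau=\pr\,(\partial_z\Psi_\tau)^{-1}\partial_\tau\Psi_\tau\,(\cdot,y)\]
is free. Hence $X_0=f_y$ is free, by Lemma~\ref{le:free}(a) in case~(i) and by
Lemma~\ref{le:free}(c) in case~(ii). So (F1) gives (C3), (F2) gives (C2), and
Theorem~\ref{th:main}(c) applies.

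For the exact flow there are no rejections. A function that violates (F2) is
preserved by the flow, so it violates (C2). Now suppose that (F1) fails. By
Nagano's theorem,\cite{Naga66} a Lie algebra of analytic vector fields
partitions $W$ into connected immersed submanifolds, called leaves, whose
tangent spaces are spanned by the algebra. For the algebra generated by the
$f_y$, every leaf $L$ has dimension less than $n$, and so has measure zero. The
field $f$ is tangent to $L\times Y$ for each leaf. The times that a trajectory
spends in any one leaf therefore form an open set, and the trajectory never
changes leaf. Nor does the refresh change it. The chain stays in a null set and
cannot converge. \hfill$\square$

\section{Three Examples}\label{sec:ex}

Here $V$ is smooth on $\RR^N$, $\rme^{-V}$ is integrable, and $F=-\nabla V$.

\subsection{Variable-metric HMC}

In velocity variables, $w=x$, $y=v$, and $\rmd x/\rmd t=v$. The $f_y$ are all
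the constant fields, so (F1) and (F2) hold for every potential and every smooth
metric. Any consistent reversible integrator that falls under the smooth case
therefore gives a convergent chain when $I=(0,\tau_{\max})$.

\subsection{Isokinetic HMC}

Let $N\ge2$, let $w=x$, and let $y=p$ range over the sphere $p\T p=N$. The
$f_y$ are the constant fields $((N-1)/N)p$, which span $\RR^N$. So (F1) and
(F2) hold again. The splitting of Ref.~\cite{FaSS14} composes exact flows of
two complete vector fields, which are analytic if $V$ is. It gives a convergent
chain for every smooth $V$ if $I=(0,\tau_{\max})$, and for every analytic $V$
if $I$ is any interval.

\subsection{Nos\'e-Hoover thermostat}

Let $Q>0$ be the thermal mass, and let $\alpha$ be the friction coefficient,
which is $\pi/Q$ in the notation of Ref.~\cite{FaSS14}. The dynamics is
\[\frac{\rmd}{\rmd t}x=p,\qquad\frac{\rmd}{\rmd t}p=F-\alpha p,\qquad
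  \frac{\rmd}{\rmd t}\alpha=\frac{p\T p-N}{Q}.\]
It preserves $\rho\propto\rme^{-H}$, where
$H=V+\frac12p\T p+\frac12Q\alpha^2$. Fix a step size $h>0$ and a number of
steps $\nu\ge1$. The integrator of Refs.~\cite{LeRe09,FaSS14} is
$\Psi=(B\circ A\circ B)^\nu$, where
\begin{align*}
A(x,p,\alpha)&=\bigl(x+hp,\ p,\ \alpha+h(p\T p-N)/Q\bigr),\\
B(x,p,\alpha)&=\Bigl(x,\ \rme^{-h\alpha/2}p
  +\frac{1-\rme^{-h\alpha/2}}{\alpha}F(x),\ \alpha\Bigr).
\end{align*}
It is a smooth diffeomorphism of $\RR^{2N+1}$, and it is reversible with
$R(x,p,\alpha)=(x,-p,-\alpha)$.

Define $V_0=V$ and $V_{j+1}=\nabla V\cdot\nabla V_j$. Up to sign, these are the
time derivatives of $V$ along steepest descent. The determinant condition is
\begin{equation}\label{eq:det}
\det[\nabla V_0,\nabla V_1,\ldots,\nabla V_{N-1}]\ne0
\quad\text{for almost every }x.
\end{equation}
On the space of $(x,p)$, define the drift, the scaling, and the kick by a
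function $\phi(x)$:
\[D=p\cdot\partial_x,\qquad S=p\cdot\partial_p,\qquad
  K_\phi=\nabla\phi\cdot\partial_p.\]
Direct calculation gives the familiar relations
\begin{equation}\label{eq:br}
\begin{gathered}
{}[S,D]=D,\qquad[S,K_\phi]=-K_\phi,\\
[K_\phi,D]=\nabla\phi\cdot\partial_x-(\phi''p)\cdot\partial_p,\qquad
[K_\psi,[K_\phi,D]]=-K_{\nabla\phi\cdot\nabla\psi},
\end{gathered}
\end{equation}
where $\phi''$ is the Hessian.

\begin{theorem}\label{th:nh}
Let $h>0$, $\nu\ge1$, and $Q>0$ be arbitrary.
\begin{enumerate}
\item[(a)] If $p$ and $\alpha$ are refreshed, the chain converges for every
smooth $V$.
\item[(b)] If only $\alpha$ is refreshed, the chain converges for every smooth
$V$ that satisfies~(\ref{eq:det}).
\item[(c)] If only $\alpha$ is refreshed and $V$ is analytic, the chain
converges if and only if both of the following hold:
\begin{enumerate}
\item[(N1)] $D$, $S$, $K_V$, and their iterated brackets span $\RR^{2N}$ at
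some point;
\item[(N2)] every bounded $g(x,p)$ that is even in $p$ and annihilated by $D$,
$S$, and $K_V$ is constant almost everywhere.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nh}. In (b) and (c), some starting points
must be excluded: if $p=0$ and $F(x)=0$, the position never changes.

The next result, derived in Appendix~\ref{app:det}, shows that (\ref{eq:det})
is a mild requirement. Using a mass matrix $G^{-1}$ amounts to replacing $V(x)$
by $V(G^{1/2}x)$.

\begin{proposition}\label{pr:det}
Condition~(\ref{eq:det}) holds
\begin{enumerate}
\item[(a)] for every analytic $V$ having a critical point at which the
eigenvalues of the Hessian are nonzero and distinct;
\item[(b)] for $V(x)+b\T x+x\T Cx$, where $V$ is any smooth potential, for
almost every vector $b$ and positive definite matrix $C$;
\item[(c)] for $V(G^{1/2}x)$, where $V$ is any analytic potential with
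$V(x)\to\infty$ as $\|x\|\to\infty$, for almost every positive definite $G$.
\end{enumerate}
\end{proposition}

\subsubsection{Symmetric and Gaussian targets}

Some condition on $V$ is needed when only $\alpha$ is refreshed. Suppose that
$V$ is invariant under the rotations generated by two linearly independent
skew-symmetric matrices $\Lambda_1$ and $\Lambda_2$. Each of $A$, $B$, and $R$
multiplies the two angular momenta $p\T\Lambda_ix$ by a common factor. Their
ratio is conserved, and (C2) fails.

For Gaussian targets the answer is complete:
{\em with only $\alpha$ refreshed, the chain converges if and only if the
covariance matrix has at least $N-1$ distinct eigenvalues.}

If there are fewer, there is either a triple eigenvalue or two double ones, and
the obstruction just described applies. For the converse, center the Gaussian,
so that $\nabla V_j=2^j(V'')^{j+1}x$. By~(\ref{eq:br}), the Lie algebra
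generated by $D$, $S$, and $K_V$ contains every $K_{V_j}$. So it contains
$K=Px\cdot\partial_p$ for each spectral projector $P$ of $V''$, and also
$[D,[K,D]]=2Pp\cdot\partial_x$. The flows of these two fields generate the
action of $\mathrm{SL}_2(\RR)$ on the pair $(Px,Pp)$. For a simple eigenvalue,
this action is transitive on $\RR^2\setminus\{0\}$. For a double eigenvalue, it
is transitive on each nonzero level set of the angular momentum in that plane,
and $S$ rescales the angular momentum. Up to a null set there is thus either
one open orbit, or two that are exchanged by $p\mapsto-p$. This gives (N1) and
(N2).

With a double eigenvalue, only a rejection can change the sign of the angular
momentum. In that case the reversal substep is needed for convergence.

\section{The Nos\'e-Hoover-Langevin Diffusion}\label{sec:diff}

The continuous-time counterpart of the last example~\cite{SaDC07,LeNT09} has
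generator
\[\mathcal{L}=f\cdot\nabla
  +\gamma(Q^{-1}\partial_\alpha^2-\alpha\partial_\alpha),\qquad\gamma>0,\]
where $f$ is the Nos\'e-Hoover field. Suppose that $V(x)\to\infty$ as
$\|x\|\to\infty$. Since $\mathcal{L}H=\gamma-N\alpha-\gamma Q\alpha^2$ is
bounded above, the process does not explode, and it has invariant density
$\rho$.

\begin{proposition}
If, in addition, $V$ satisfies~(\ref{eq:det}), the stationary diffusion is
ergodic.
\end{proposition}

{\it Proof.} Let $g$ be the indicator of an invariant set. The measure $g\rho$
is invariant, so $\int(\mathcal{L}\varphi)g\rho=0$ for all test functions
$\varphi$. That is,
\begin{equation}\label{eq:adj}
-f\cdot\nabla g+\gamma(Q^{-1}\partial_\alpha^2-\alpha\partial_\alpha)g=0.
\end{equation}
H\"ormander's theorem~\cite{Horm67} says that a distributional solution of
$(X_1^2+X_0)g=0$ is smooth wherever $X_0$, $X_1$, and their iterated brackets
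span the whole space. Here $X_1$ is a multiple of $\partial_\alpha$, and
$X_0=-f-\gamma\alpha\partial_\alpha$. The combinations of these fields and
their brackets with smooth coefficients form a Lie algebra. It contains
$\partial_\alpha$, $S$, and $D-K_V$. By~(\ref{eq:br}) it contains every
$K_{V_j}$ and $[K_{V_j},D]$.

Hence $g$ is smooth on $U\times\RR^{N+1}$, where $U$ is the open set of full
measure on which the determinant in~(\ref{eq:det}) is nonzero. A smooth
indicator is locally constant, so $g$ is almost everywhere a function of $x$
alone. Equation~(\ref{eq:adj}) now reads $p\cdot\nabla_xg=0$ on the whole
space, and $g$ is constant. \hfill$\square$

\appendix

\section{Demonstration of the Criterion for Stationarity}\label{app:stat}

Substep~(1) preserves $\rho$, so only substep~(2) matters. The accepted mass
has density $\min\{\rho,\rho_+\}$, and $\Psi$ carries it to
$\min\{\rho,\rho_-\}$. What is missing from $\rho$ is
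$\max\{\rho-\rho_-,0\}$. The rejected mass has density
$\max\{\rho-\rho_+,0\}$. So $\rho$ is preserved exactly when $R$ carries the
rejected mass to the missing mass, which is (C1).

Under~(\ref{eq:rev}) we have $R(\Omega)=\Omega'$ and
$\Psi^{-1}\circ R=R\circ\Psi$ on $\Omega$. On $\Omega$, therefore,
\begin{equation}\label{eq:pm}
\rho_-\circ R\,|\calJ R|=\rho\circ R\circ\Psi\,|\calJ(R\circ\Psi)|=\rho_+,
\end{equation}
and off $\Omega$ both ends vanish. Together with
$\rho\circ R\,|\calJ R|=\rho$, this gives (C1).

For Note~(ii), take $\rho(x)=\exp(-x-\rme^{-x})$ and $\Psi(x)=x+1$ on the real
line. The function $m(x)=\int_x^{x+1}\rho$ tends to zero at both ends, and its
only critical point is a nondegenerate maximum. So there is a smooth decreasing
involution $\iota$ with $m\circ\iota=m$. Put $R=1+\iota$. Then
\[(\rho-\rho_-)\circ R\,|R'|=-(m'\circ\iota)\,\iota'=-m'=\rho-\rho_+,\]
and (C1) holds. If $R$ reversed $\Psi$, we would have $R(x+1)=R(x)-1$. The same
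would follow if $R$ preserved $\rho$, because the intervals $[R(x+1),R(x)]$ and
$[R(x)-1,R(x)]$ would both have mass $m(x)$. In either case $\iota(x)+x$ would
be bounded. This is impossible, since $m$ decays exponentially on the right and
doubly exponentially on the left.

\section{Demonstration of the Criteria for Convergence}\label{app:conv}

Let $P$ be the transition operator, $PG(z)=\EE[G(\bfz^1)|\bfz^0=z]$. Unless a
starting point is specified, the chain is started from $\rho$.

\subsection{Eigenfunctions}\label{app:eig}

Assume stationarity. We show that (C2) holds if and only if every bounded $G$
with $PG=\lambda G$ and $|\lambda|=1$ is constant, all equalities being
$\rho$-almost everywhere. Equation~(\ref{eq:eig}) says that
$g(\bfw^1)=\lambda g(\bfw^0)$ almost surely, so it implies $Pg=\lambda g$.

Conversely, let $PG=\lambda G$. Expanding the square gives
$\EE|G(\bfz^1)-\lambda G(\bfz^0)|^2=0$. Conditioning on
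$(\bfz^0,\bfz^{1/2})$ then gives $\lambda G(\bfz^0)=\tilde G(\bfz^{1/2})$,
where $\tilde G(z)=\EE[G(\bfz^1)|\bfz^{1/2}=z]$. By the assumption on $q$, the
law of $(\bfw^0,\bfy^0,\bfy')$ has the same null sets as the law with density
\begin{equation}\label{eq:prod}
\rho(w,y)\,\rho(y'|w).
\end{equation}
Under the latter, $y$ and $y'$ are independent given $w$. So $G$ is a function
of $w$ alone, and it satisfies~(\ref{eq:eig}).

Condition (C2) is necessary for convergence from densities. Indeed, if
$Pg=\lambda g$ with $g$ nonconstant, choose two initial densities that give $g$
different means. The modulus of the difference of the means is then the same
after every step.

\subsection{Convergence from densities}

Assume the hypotheses of Theorem~\ref{th:main}(b), and (C2).

First, the law of $(\bfw^0,\bfw^1)$ is symmetric. Rejections contribute only to
the diagonal. By Appendix~\ref{app:stat} and~(\ref{eq:pm}), both $\Psi$ and $R$
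carry $\min\{\rho,\rho_+\}$ to $\min\{\rho,\rho_-\}$. So
$R\circ\Psi=\Psi^{-1}\circ R$ preserves the accepted mass. Replacing $z$ by
$R\circ\Psi(z)$ turns the pair $(\pr z,\pr\Psi(z))$ into
$(\pr\Psi(z),\pr z)$, because $\Psi\circ R\circ\Psi=R$ and $R$ fixes $w$. This
proves the symmetry.

Let $u_0$ be a bounded initial density relative to $\rho$, and let $u_s$ be the
relative density at time $s=0,\frac12,1,\ldots$. In the stationary chain,
\[u_s(\bfz^s)=\EE[u_0(\bfz^0)\,|\,\bfz^r,\ r\ge s].\]
This is a bounded reverse martingale, so its increments tend to zero in
probability. In particular, $u_{k+1/2}(w,y')-u_k(w,y)$ tends to zero in
probability under the fixed law of $(\bfw^0,\bfy^0,\bfy')$, and hence
under~(\ref{eq:prod}). Put $g_k(w)=\int u_k(w,y)\rho(y|w)\,\rmd y$. It follows
that $u_{k+1/2}-g_k$ and $u_k-g_k$ tend to zero in $L^2(\rho)$.

The increments over substep~(2) now give
$g_{k+1}(\bfw^1)-g_k(\bfw^0)\to0$ in probability. By the symmetry,
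$g_{k+2}(\bfw^0)-g_{k+1}(\bfw^1)\to0$ as well. Adding, we find
$u_{k+2}-u_k\to0$ in $L^2(\rho)$.

Write $u_{k+1}=\calP u_k$, where $\calP$ is the adjoint of $P$ in $L^2(\rho)$.
Bounded densities span a dense subspace, so $\calP^{2k}$ tends strongly to zero
on the closure of the range of $\mathrm{id}-\calP^2$. The orthogonal complement
of that range is the space of fixed points of $P^2$. By the mean ergodic
theorem, bounded functions are dense in that space. If $G$ is a bounded fixed
point, then $G\pm PG$ are eigenfunctions of $P$ with eigenvalues $\pm1$, so $G$
is constant by Appendix~\ref{app:eig}. Hence $u_{2k}\to1$, and so $u_k\to1$.
Unbounded $u_0$ are handled by approximation in $L^1(\rho)$. This proves
Theorem~\ref{th:main}(b).

\subsection{Convergence from points}

Assume the smooth case. A {\em path} from $w_0$ consists of moves
$\Gamma_1,\ldots,\Gamma_k$ and values $y_1,\ldots,y_k$ such that
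$(w_{i-1},y_i)$ is in the domain of $\Gamma_i$, where
$w_i=\pr\Gamma_i(w_{i-1},y_i)$. For given moves, the admissible values form an
open subset of $Y^k$, and every nonempty open subset of it is realized with
positive probability. If $\rho$ is stationary, then for almost every starting
point the chain almost surely avoids the boundary of $\Omega$, and so follows a
path.

Let $\Sigma_k$ be the range of $\partial w_k/\partial(y_1,\ldots,y_k)$, with
$\Sigma_0=\{0\}$, and call its dimension the rank of the path. By the chain
rule,
\begin{equation}\label{eq:sig}
\Sigma_k=\pr\,\partial_z\Gamma_k(\Sigma_{k-1}\times TY),\quad\text{so}\quad
\partial_z\Gamma_k(\Sigma_{k-1}\times TY)\subset\Sigma_k\times TY.
\end{equation}
Since $\partial_z\Gamma_k$ is invertible, the rank never decreases along a
path. When the rank does not increase, the inclusion is an equality.

{\it Sufficiency.} Assume (C1)--(C3). By Appendix~\ref{app:eig} with
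$\lambda=1$, the stationary chain is ergodic. By (C3), there are a nonempty
open set $U\subset W$ and finitely many sections of $E$ on $U$ which, with
their iterated brackets, span $\RR^n$ throughout $U$. For almost every starting
point, the chain almost surely follows a path and visits $U$ infinitely often.
Fix such a point, and let $r$ be the largest rank of any path from it.

We claim that $\Sigma_k\supset E_j(w_k)$ for every path of rank $r$ and every
$j$. This is trivial for $j=0$. Suppose it holds for $j$, and extend a path of
rank $r$ by any one move $\Gamma$. The extension also has rank $r$, so
\[\Sigma_k\times TY=(\partial_z\Gamma)^{-1}(\Sigma_{k+1}\times TY)
  \supset(\partial_z\Gamma)^{-1}\bigl(E_j(w_{k+1})\times TY\bigr).\]
By~(\ref{eq:E}), the claim holds for $j+1$.

Having rank $r$ is an open condition on a path, so the chain follows a path of
rank $r$ with positive probability. It visits $U$ afterwards. Hence some path
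of rank $r$ ends in $U$. By the constant rank theorem, the endpoints of nearby
paths form an $r$-dimensional submanifold of $U$ with tangent spaces
$\Sigma_k$. By the claim, sections of $E$ are tangent to it, and so are their
brackets. Therefore $r=n$.

The endpoint map is thus a submersion on a nonempty open set, and the law of
$\bfw^k$ has a nonzero absolutely continuous part. So has the law of
$\bfz^{k+1/2}$, and so has that of $\bfz^{k+1}$, because both moves are
diffeomorphisms. By ergodicity, any given set of positive measure is reached
from almost every point. It is therefore reached with positive probability from
our fixed starting point.

By stationarity, the set of such starting points contains an absorbing set of
full measure. On that set the chain is $\rho$-irreducible. It is aperiodic,
since a cycle of length $m>1$ would give a bounded nonconstant eigenfunction
with eigenvalue $\rme^{2\pi\mathrm{i}/m}$. A $\rho$-irreducible aperiodic chain
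with invariant probability $\rho$ converges in total variation from
$\rho$-almost every point (Theorem~1 of Ref.~\cite{Tier94}).

{\it Necessity.} Suppose that the chain converges. Then it converges from
densities, so $\rho$ is stationary. This gives (C1), and (C2) follows from
Appendix~\ref{app:eig}.

Suppose that (C3) fails. Then $E(w)\ne\RR^n$ for every $w$. By~(\ref{eq:E}),
along any path,
\[\partial_z\Gamma_k\bigl(E(w_{k-1})\times TY\bigr)\supset E(w_k)\times TY.\]
So $\dim E$, which is lower semicontinuous and hence measurable, never
increases. By stationarity it is almost surely constant along the chain, and
the inclusions are equalities. Induction using~(\ref{eq:sig}) gives
$\Sigma_k\subset E(\bfw^k)$ almost surely. For almost every starting point,
then, $\bfw^k$ is almost surely a critical value of one of finitely many smooth
endpoint maps. By Sard's theorem these values form a null set. This contradicts
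convergence and completes the proof of Theorem~\ref{th:main}(c).

\section{Demonstration of Convergence for the Nos\'e-Hoover Scheme}
\label{app:nh}

Condition (C1) holds by reversibility. We produce free fields by letting the
friction tend to infinity.

\subsection{Expansion for large friction}

Write $\alpha=1/t+\beta$ and $\epsilon=\rme^{-h/(2t)}$, with $t>0$ small. In the
variables $(x,p,\beta)$, the map $A$ keeps its form, and $B$ becomes
\[p\mapsto\epsilon bp+cF(x),\qquad b=\rme^{-h\beta/2},\qquad
  c=\frac{t(1-\epsilon b)}{1+t\beta}.\]
These formulas define a map $\Psi_{\epsilon,t}$ for {\em independent} small
$\epsilon$ and $t$, on any bounded set of $(x,p,\beta)$. Denote its value by
$(x_\nu,p_\nu,\beta_\nu)$. It is smooth in all its arguments, including at
$\epsilon=0$ and $t=0$, and it is analytic if $V$ is.

For a tangent vector $(u,v,s)$ we have
\begin{align*}
(\partial_zA)^{-1}(u,v,s)&=\bigl(u-hv,\ v,\ s-2hp\T v/Q\bigr),\\
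\epsilon b\,(\partial_zB)^{-1}(u,v,s)&=
 \bigl(\epsilon bu,\ v+cV''u-(\epsilon b'p+c'F)s,\ \epsilon bs\bigr),
\end{align*}
where $b'$ and $c'$ are derivatives with respect to $\beta$. Let
$M_{\epsilon,t}$ be the product of these $3\nu$ matrices along the trajectory,
in the order given by the chain rule. For $\epsilon>0$ it equals
$(\partial_z\Psi_{\epsilon,t})^{-1}$ times a smooth positive function. Unlike
that inverse, it is smooth at $\epsilon=0$, and analytic there if $V$ is. All
remainders below are Taylor remainders of smooth functions, so the estimates
hold in $C^1$ on bounded sets.

Set $\epsilon=0$. Then $c=t+O(t^2)$ and $c'=-t^2+O(t^3)$, and each application
of $B$ resets the momentum to $cF$. Hence
\begin{equation}\label{eq:xnu}
x_\nu=x+\nu htF(x)+O(t^2).
\end{equation}
The matrix for $B$ sends $(u,v,s)$ to $(0,v+cV''u-c'Fs,0)$. The three matrices
of one step therefore send $(0,v,0)$ to $(0,v-htV''(x)v+O(t^2),0)$. It follows
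that
\begin{align}
M_{0,t}(0,v,0)&=\bigl(0,\ v-\nu htV''(x)v+O(t^2),\ 0\bigr),\label{eq:Mv}\\
M_{0,t}(0,0,1)&=\bigl(0,\ t^2F(x)+O(t^3),\ 0\bigr).\label{eq:Ms}
\end{align}
On the curve $\epsilon=\rme^{-h/(2t)}$, which corresponds to the actual
integrator, these three formulas acquire only errors smaller than every power
of $t$.

We also need the $x$-component of the pullback of $(0,v,0)$. Let
$\tilde M_{\epsilon,t}$ be the same product without the factor belonging to the
first application of $B$. Then $\tilde M_{0,0}(0,v,0)=(-hv,v,0)$, and
$(\partial_zB)^{-1}$ does not change $x$-components. We conclude:
\begin{equation}\label{eq:xc}
\begin{gathered}
\text{a smooth positive multiple of }(\partial_z\Psi)^{-1}(0,v,0),
\text{ taken at }\alpha=1/t,\\
\text{has $x$-component }-hv+O(t).
\end{gathered}
\end{equation}

\subsection{Proof of part (a)}

Here $w=x$, and the constant field $(0,v,0)$ is tangent to $Y$. Apply
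Lemma~\ref{le:free}(b) at $y=(0,1/t)$, and let $t\to0$ in~(\ref{eq:xc}). By
Lemma~\ref{le:free}(a), every constant field on $\RR^N$ is free. This gives
(C3). It also shows that
\begin{equation}\label{eq:gx}
\text{every bounded $g(x)$ with $g\circ\Psi=\lambda g$, $|\lambda|=1$, is
constant,}
\end{equation}
which gives (C2).

\subsection{Proof of part (b)}

Now $w=(x,p)$ and $y=\alpha$. We apply Lemma~\ref{le:free}(b) at $\alpha=1/t$,
that is, at $\beta=0$. Pull back $\partial_\alpha$, divide~(\ref{eq:Ms}) by
$t^2$, and let $t\to0$. This shows that $K_V$ is free.

Suppose that $K_\phi$ is free. By~(\ref{eq:xnu}) and~(\ref{eq:Mv}), its
pullback gives the free field
\[\bigl(\nabla\phi-\nu ht(\phi''\nabla V+V''\nabla\phi)\bigr)\cdot\partial_p
  +O(t^2)=K_\phi-\nu ht\,K_{\nabla V\cdot\nabla\phi}+O(t^2).\]
Subtract $K_\phi$, divide by $t$, and let $t\to0$. Then
$K_{\nabla V\cdot\nabla\phi}$ is free. By induction, every $K_{V_j}$ is free.

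Let $U$ be the open set on which the determinant in~(\ref{eq:det}) is nonzero.
On $U\times\RR^N$, every smooth field with zero $x$-component is a combination
of the $K_{V_j}$ with smooth coefficients, and so is free. Pull back the field
$v\cdot\partial_p$, with $v$ constant. This is permitted on compact subsets of
$U\times\RR^N$ for small $t$, since $x_\nu$ is then in $U$. Discard the
$p$-component of the result and use~(\ref{eq:xc}). Then $v\cdot\partial_x$ is
free on $U\times\RR^N$ too, and (C3) holds.

Let $g$ satisfy~(\ref{eq:eig}). It is annihilated by all the
$v\cdot\partial_p$ on $U\times\RR^N$. Since $U$ has full measure, $g$ is almost
everywhere a function of $x$ alone. By~(\ref{eq:gx}) it is constant, so (C2)
holds. Connectedness of $U$ is not needed.

\subsection{Proof of part (c)}

We know that $K_V$ is free. We show that $S$ and $D$ are free as well. On a
bounded open set of $w$, let $X_{\epsilon,t}=\pr M_{\epsilon,t}(0,0,1)$, taken
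at $\beta=0$. This field is analytic for $(\epsilon,t)$ in a disk about the
origin, and it is free on the curve $\epsilon=\rme^{-h/(2t)}$, $t>0$.

An analytic function $\sum_ka_k(t)\epsilon^k$ that vanishes on this curve
vanishes identically. Otherwise the first nonzero coefficient $a_k(t)$ would be
$O(\epsilon)$ on the curve, and so would vanish to infinite order at $t=0$. By
Lemma~\ref{le:free}(c), $X_{\epsilon,t}$ is free throughout the disk.

We may therefore put $t=0$ and keep $\epsilon>0$. Then $c=0$, the force drops
out, and
\begin{gather*}
x_\nu=x+h\epsilon\,\rme^{-h\beta/2}p+O(\epsilon^2),\qquad
\epsilon^{-2\nu}p_\nu=\kappa\,\rme^{-\nu h\beta}p+O(\epsilon^2),\\
\beta_\nu=\beta-\nu hN/Q+O(\epsilon^2),
\end{gather*}
with a constant $\kappa>0$. At $\beta=0$, the vector $(u,v,s)$ that the
derivative of this map sends to $(0,0,1)$ satisfies
\[s=1+O(\epsilon^2),\qquad v=\nu hp+O(\epsilon^2),\qquad
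  u=-h\epsilon\bigl(v-\tfrac12hp\bigr)+O(\epsilon^2).\]
So a smooth multiple of $X_{\epsilon,0}$ equals
\[\nu hS-\epsilon h^2\bigl(\nu-\tfrac12\bigr)D+O(\epsilon^2).\]
Letting $\epsilon\to0$ shows that $S$ is free. Subtracting $\nu hS$ and
dividing by $\epsilon$ shows that $D$ is free.

The maps $A$ and $B$ are exact flows of complete fields with $w$-components $D$
and $-K_V-\alpha S$. Hence any bounded $g(w)$ annihilated by $D$, $S$, and
$K_V$ satisfies $g\circ\Psi=g$.

{\it Sufficiency.} Condition (N1) gives (C3). Let $g$ satisfy~(\ref{eq:eig})
and not vanish almost everywhere. It is annihilated by the three free fields,
so $\lambda=1$. The function $g\circ R$ is annihilated by them too, because $R$
changes each of them at most by a sign. Thus the set $C=\{g\circ R\ne g\}$ is
invariant under $\Psi$ up to null sets, and $\int_C\rho_+=\int_C\rho$.
By~(\ref{eq:eig}), $\theta=1$ almost everywhere on $C$, so $\rho_+\ge\rho$
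there. Hence $\rho_+=\rho$ almost everywhere on $C$. If $C$ had positive
measure, analyticity would give $\rho_+=\rho$ everywhere.

To exclude this, let $\alpha_i$ be the friction after $i$ steps, and let
$p_{i+1/2}$ be the momentum used in the next drift. We have
$\calJ B=\rme^{-Nh\alpha/2}$, $\calJ A=1$, and
$Q(\alpha_{i+1}-\alpha_i)=h(\|p_{i+1/2}\|^2-N)$. Therefore
\[\log\frac{\rho_+}{\rho}=V(x)-V(x_\nu)+\frac{\|p\|^2-\|p_\nu\|^2}2
  -\frac h2\sum_{i=0}^{\nu-1}\|p_{i+1/2}\|^2(\alpha_i+\alpha_{i+1}).\]
As $\alpha=1/t\to\infty$, the quantities $x_\nu-x$, $p_\nu$, and $p_{i+1/2}$
are $O(t)$, so the right-hand side tends to $\|p\|^2/2$. It is not identically
zero. Hence $C$ is null, $g$ is even in $p$, and (N2) gives (C2).

{\it Necessity.} A function that violates (N2) is preserved by $\Psi$ and by
$R$, so it violates (C2). If (N1) fails, all the Nagano leaves of the algebra
generated by $D$, $S$, and $K_V$ are null sets. As in Section~\ref{sss:flow},
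$A$ and $B$ preserve each leaf. The map $p\mapsto-p$ sends leaves to leaves.
The chain therefore stays in one leaf and its mirror image, and cannot
converge.

\section{Derivation of the Determinant Condition}\label{app:det}

For a symmetric matrix $G$, put $a=G\nabla V$ and define $V_0=V$ and
$V_{j+1}=a\cdot\nabla V_j$. For positive definite $G$, these are the functions
of~(\ref{eq:det}) for the potential $V(G^{1/2}x)$, expressed in the original
coordinates. We claim that, for $j\ge1$,
\begin{equation}\label{eq:kry}
\nabla V_j=(2V''G)^{j-1}\,2V''a+O(\|a\|^2),
\end{equation}
where the remainder is a polynomial in $a$, $G$, and derivatives of $V$ of
order at least two, each term having degree at least two in $a$.

For $j=1$ this holds with no remainder. If it holds for $j$, then $V_{j+1}$ is
the symmetric quadratic form $a\T(2V''G)^{j-1}2V''a$ plus terms of degree at
least three in $a$. Differentiating, and using $\partial_xa=GV''$, gives the
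claim for $j+1$.

Recall that a matrix with distinct eigenvalues has a cyclic vector, and that an
analytic function on $\RR^N$ that is nonzero at one point is nonzero almost
everywhere.

(a) Take $G=I$. Let $x^*$ be the critical point, and choose $\xi$ so that
$V''(x^*)\xi$ is cyclic for $V''(x^*)$. At $x^*+s\xi$, (\ref{eq:kry}) gives
\[\nabla V_j=s\,(2V''(x^*))^jV''(x^*)\xi+O(s^2),\qquad 0\le j<N.\]
These vectors are linearly independent for small $s\ne0$.

(b) Take $G=I$ and fix $x$. The determinant at $x$ is a polynomial in $b$ and
the symmetric matrix $C$. These parameters can give the gradient and the
Hessian at $x$ any values, without affecting higher derivatives. Choose a
Hessian with distinct eigenvalues, and a gradient that is a small multiple of a
cyclic vector. By~(\ref{eq:kry}), the determinant is then nonzero. So for each
$x$ it is nonzero for almost every $(b,C)$, and Fubini's theorem gives the
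result.

(c) For $N=1$ it is enough that $V$ is not constant. For $N\ge2$, choose a
regular value of $V$ greater than its minimum. Let $x_0$ be a point of the
corresponding compact sublevel set that is farthest from the origin. All
derivatives below are taken at $x_0$. We have $\nabla V=\mu x_0$ with $\mu>0$,
and the second-order condition for a constrained maximum gives $V''\ge\mu I$ on
the hyperplane $\Pi$ orthogonal to $\nabla V$. Let $V''_\Pi$ be the compression
of $V''$ to $\Pi$.

Choose a symmetric $G_0$ with $G_0\nabla V=0$ such that $V''_\Pi G_0$ has
distinct eigenvalues on $\Pi$. Choose $\xi\in\Pi$ such that $V''_\Pi\xi$ is
cyclic for this matrix. Put
\[G=G_0+s\,\frac{\xi\,\nabla V\T+\nabla V\,\xi\T}{\|\nabla V\|^2},\]
so that $a=s\xi$. By~(\ref{eq:kry}), the projection of $\nabla V_j$ onto $\Pi$
is
\[s\,(2V''_\Pi G_0)^{j-1}\,2V''_\Pi\xi+O(s^2),\qquad1\le j<N.\]
For small $s\ne0$ these vectors span $\Pi$, while $\nabla V_0$ is normal to
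$\Pi$. The determinant at $x_0$ is therefore a nonzero polynomial in the
symmetric matrix $G$. For almost every positive definite $G$ it is nonzero at
$x_0$, and hence at almost every $x$.

\end{document}
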